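\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\Bcal{\mathcal{B}}
\def\Ecal{\mathcal{E}}
\def\Ncal{\mathcal{N}}
\def\Tcal{\mathcal{T}}
\def\ff{\mathrm{f}}
\def\ee{\mathrm{e}}
\def\ud{\,\mathrm{d}}
\def\bfs{\mathbf{s}}
\def\bft{\mathbf{t}}
\def\bfj{\mathbf{j}}

\begin{document}
\title{\bf A Short Proof of Fixed-domain Posterior Contraction for the Mat\'ern Model with Nugget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The covariance parameters of a spatial Gaussian process are hard to learn from noisy observations on a bounded domain. Li, Sun and Zhu obtained posterior contraction rates for the microergodic and nugget parameters of the isotropic Mat\'ern model under stratified sampling, through a long analysis of higher-order quadratic variations. We give a short, self-contained proof of their theorem, which needs no estimator and no expansion of the likelihood. A pointwise comparison of two Gaussian densities gives an evidence lower bound valid for every data vector, and also reduces testing to finitely many alternatives. These alternatives are separated from the truth by comparing variances at three spatial scales. The proof works in every dimension and for every smoothness. It gives faster rates than the original theorem, under weaker conditions on the prior and the regression functions.
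\end{abstract}

\section{Introduction} \label{sec:intro}
Spatial data are commonly modeled as the sum of a trend, a Gaussian process and a measurement error:
\begin{align} \label{eq:model}
Y(\bfs)=\ff(\bfs)^\T\beta+X(\bfs)+\varepsilon(\bfs),\qquad \bfs\in[0,1]^d .
\end{align}
Here $\ff=(\ff_1,\ldots,\ff_p)^\T$ is known, $\beta\in\RR^p$, and $X$ is a centered Gaussian process with covariance function $\theta K_{\alpha,\nu}(\bfs-\bft)$. The errors $\varepsilon(\bfs)$ are independent $\Ncal(0,\tau)$ variables, independent of $X$, and $\tau$ is called the nugget. The data are $Y_n=(Y(\bfs_1),\ldots,Y(\bfs_n))^\T$, taken on a design $S_n=\{\bfs_1,\ldots,\bfs_n\}$. The main example is the isotropic Mat\'ern covariance function
\begin{align} \label{eq:matern}
K_{\alpha,\nu}(x)=\frac{2^{1-\nu}}{\Gamma(\nu)}\left(\frac{\|x\|}{\alpha}\right)^{\nu}\mathcal{K}_\nu(\alpha\|x\|),
\end{align}
where $\mathcal{K}_\nu$ is the modified Bessel function of the second kind, $\nu>0$ is a known smoothness and $\alpha>0$ is the inverse range. With this normalization $X(\bfs)$ has variance $\theta\alpha^{-2\nu}$, and $\theta$ is the microergodic parameter (\citealt{Stein99}).

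Under fixed-domain asymptotics the design fills $[0,1]^d$ as $n$ grows, and two difficulties arise. For $d\le3$ the parameter $\alpha$ has no consistent estimator (\citealt{Zhang04}). Moreover, the noise hides the fine scales of $X$ and slows down the estimation of $\theta$. \citet{Chen00} found the rate $n^{-1/4}$ for $d=1$ and $\nu=1/2$. \citet{Tang21} found $n^{-1/\{2(2\nu/d+1)\}}$ for maximum likelihood on grids, with $\alpha$ held fixed and under an assumption on eigenvalues.

\citet{LSZ22} studied the posterior distribution when $\theta,\alpha,\tau,\beta$ are all unknown and the prior may have unbounded support. They developed a version of the theorem of \citet{Sch65} for Model \eqref{eq:model}, and applied it to obtain their main result, Theorem 4 of that paper. It states that for the Mat\'ern covariance and any stratified design, the posterior probability of
\begin{align} \label{eq:LSZ}
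\Big\{|\theta/\theta_0-1|<M_n n^{-\frac{1}{2(4\nu/d+1)}+\varrho}\log n,\quad |\tau/\tau_0-1|<M_n n^{-\frac12}\log n\Big\}
\end{align}
tends to one almost surely. Here $\theta_0,\tau_0$ are the true values, $M_n\to\infty$ is arbitrary, and $\varrho>0$ depends on the prior tails. Their tests use higher-order quadratic variations with the differencing weights of \citet{Loh21}. Analyzing these requires series expansions of \eqref{eq:matern}, separately for integer and noninteger $\nu$, bounds on derivatives of Bessel functions, and Frobenius norm estimates for the Hanson--Wright inequality.

More recently, \citet{Cas26} developed an efficiency theory for maximum likelihood which gives the rate $n^{-1/\{2(2\nu/d+1)\}}$ on designs without large gaps, shows that no estimator is faster, and includes asymptotic normality of the posterior. That paper also reports concurrent minimax rates by \citet{Qaq26}. Its theory proceeds through the Fisher information and local and global conditions on the likelihood, and keeps the nuisance covariance parameters in a compact set. Our comparison is with its main text; we have not examined its supplement or the work of \citet{Qaq26}.

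Our contribution is an elementary proof of the full theorem of \citet{LSZ22}, with its noncompact parameter space and almost sure convergence. The proof has two ingredients.

First, a Gaussian density on $\RR^n$ is bounded everywhere by a constant multiple of any Gaussian density with a nearby mean and a covariance larger by a relative amount of order $1/n$. Applied at the true parameter, this gives a deterministic evidence lower bound, and the general theory of \citet{LSZ22} follows in a few lines. Applied at the other parameters, it replaces the alternative hypothesis by polynomially many points.

Second, for each spatial frequency $k$ we find $k^d$ dimensions of data on which the Mat\'ern variance and its derivative in $\alpha^2$ are known up to constant factors. If a parameter cannot be tested against the truth, then the two variances nearly agree in one of these directions. This is a linear inequality in $\theta-\theta_0$, $\tau-\tau_0$ and $\alpha^2-\alpha_0^2$, and three values of $k$ bound all three differences. Since only orders of magnitude matter, there is no bias to compute.

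The argument gives the radii $n^{-1/\{2(2\nu/d+1)\}}\sqrt{\log n}$ and $n^{-1/2}\sqrt{\log n}$, which are smaller than those in \eqref{eq:LSZ}. The exponents are those of the works just cited, and we claim no priority for them. The individual tools also have precedents. Combining Hellinger affinities with a finite family of upper brackets is the method of \citet{WS95} and \citet{SW01}. Wider Gaussian densities serve as brackets in \citet{GW00}, and \citet{Kle21} studies the transfer of bounds from the prior predictive law to the true law. Our upper variance bound uses a finite-rank and trace argument in the tradition of \citet{Rea83}; Taylor approximation of Fourier modes is used for a related purpose in Lemma 3.5 of \citet{SW26}. Our lower variance bound adapts the Fourier comparison used for kernel matrices in Chapter 12 of \citet{Wen05}. We prove everything that we use, apart from textbook facts and the formula for the Mat\'ern spectral density.

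Section \ref{sec:general} treats general covariance functions. Section \ref{sec:matern} treats the Mat\'ern model and states the main result, Theorem \ref{thm:main}. Section \ref{sec:discussion} discusses the scope of the argument. All proofs are in the Supplementary Material appended below.

\section{General Theory from a Pointwise Evidence Lower Bound} \label{sec:general}
Write $\eta=(\theta,\alpha,\tau,\beta)\in\RR_+^3\times\RR^p$, with true value $\eta_0=(\theta_0,\alpha_0,\tau_0,\beta_0)$. Let $F_n$ be the matrix with rows $\ff(\bfs_i)^\T$, and let $K_\alpha$ be the matrix with entries $K_{\alpha,\nu}(\bfs_i-\bfs_j)$. Under $\PP_\eta$ the vector $Y_n$ has the density $g_\eta$ of $\Ncal(F_n\beta,\Sigma_\eta)$, where
\[
\Sigma_\eta=\theta K_\alpha+\tau I_n .
\]
The subscript $0$ stands for $\eta_0$. Given a prior $\Pi$, the posterior is
\[
\Pi(A\mid Y_n)=\frac{1}{\bar g(Y_n)}\int_A g_\eta(Y_n)\ud\Pi(\eta),\qquad \bar g(y)=\int g_\eta(y)\ud\Pi(\eta).
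\]
It is well defined almost surely, because $\bar g$ is positive and integrates to one.

For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\nu,d,p,\eta_0,\Pi$ and the constants in the hypotheses, but never on $n$, $\eta$ or $S_n$. The same holds for the threshold implicit in ``for large $n$''.

\begin{assumption} \label{as:model}
The design $S_n\subset[0,1]^d$ is deterministic, and $|\ff_l(\bfs)|\le C_{\ff}$ for all $l$ and $\bfs$.
\end{assumption}

\begin{assumption} \label{as:spectral}
The covariance has the form $K_{\alpha,\nu}(x)=\int_{\RR^d}\ee^{\imath w^\T x}f_\alpha(w)\ud w$. There are $L,r_0,\kappa>0$ such that $\sup_w|f_\alpha(w)/f_{\alpha_0}(w)-1|\le L|\alpha/\alpha_0-1|^\kappa$ whenever $|\alpha/\alpha_0-1|\le r_0$.
\end{assumption}

\begin{assumption} \label{as:prior}
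The prior $\Pi$ is a fixed probability measure whose density is continuous and positive at $\eta_0$.
\end{assumption}

These are implied by Assumptions 1--3 of \citet{LSZ22}. We do not need their monotonicity of $f_\alpha$ in $\alpha$ in this section, and we never need their negative moments of $\tau$. The spectral density enters through the identity
\begin{align} \label{eq:quadratic}
v^\T K_\alpha v=\int_{\RR^d}|\widehat v(w)|^2f_\alpha(w)\ud w,\qquad \widehat v(w)=\sum_{j=1}^n v_j\ee^{\imath w^\T\bfs_j},\qquad v\in\RR^n,
\end{align}
which turns inequalities between spectral densities into inequalities between matrices. The next lemma turns the latter into inequalities between likelihoods. Let $\phi_{\mu,\Sigma}$ denote the $\Ncal(\mu,\Sigma)$ density on $\RR^n$.

\begin{lemma} \label{lem:dom}
Let $\Sigma$ be positive definite. Suppose that for some $b>0$,
\[
(1+1/n)\Sigma\preceq\Sigma'\preceq\ee^{b/n}\Sigma,\qquad (\mu-\mu')^\T\Sigma^{-1}(\mu-\mu')\le b/n .
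\]
Then $\phi_{\mu,\Sigma}(y)\le\ee^{b}\phi_{\mu',\Sigma'}(y)$ for every $y\in\RR^n$.
\end{lemma}

We apply it on a small set of parameters in which $\theta$ and $\tau$ lie just above their true values.

\begin{theorem}[Pointwise Evidence Lower Bound] \label{thm:evidence}
Under Assumptions \ref{as:model}--\ref{as:prior}, for large $n$,
\[
\bar g(y)\ge c\,n^{-(p+2+1/\kappa)}g_0(y)\qquad\text{for every }y\in\RR^n .
\]
\end{theorem}

This contains Theorem 1 of \citet{LSZ22}, where the exponent is $3p+2+2/\kappa$ and the bound holds with high probability. It also shows that tests with polynomially small errors suffice for contraction.

\begin{theorem}[General Posterior Contraction] \label{thm:general}
Let Assumptions \ref{as:model}--\ref{as:prior} hold. Suppose that measurable parameter sets $\Bcal_n,\Ecal_n$ and events $G_n$ determined by $Y_n$ satisfy, for large $n$,
\begin{align} \label{eq:tests}
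\PP_0(G_n^c)\le Cn^{-2},\qquad \sup_{\eta\in\Ecal_n\setminus\Bcal_n}\PP_\eta(G_n)+\Pi(\Ecal_n^c)\le Cn^{-(p+4+1/\kappa)} .
\end{align}
Then $\EE_0\Pi(\Bcal_n^c\mid Y_n)\le Cn^{-2}$, and $\Pi(\Bcal_n\mid Y_n)\to1$ almost surely under $\PP_0$.
\end{theorem}

Theorem 2 of \citet{LSZ22} is a special case. In their notation, put $\epsilon_j=M_nn^{-b_j}\log n$ and
\begin{align*}
\Bcal_n&=\{|\theta/\theta_0-1|<\epsilon_1,\ |\tau/\tau_0-1|<\epsilon_2\},\\
G_n&=\{|\widehat\theta_n/\theta_0-1|<\epsilon_1/2,\ |\widehat\tau_n/\tau_0-1|<\epsilon_2/2\}.
\end{align*}
Their Assumption 4 on the estimators $\widehat\theta_n,\widehat\tau_n$, taken to hold at these radii as it is in their proof, bounds both error probabilities in \eqref{eq:tests} by $2n^{-cM_n}$. Their Assumption 5 bounds $\Pi(\Ecal_n^c)$ by $n^{-(3p+4+2/\kappa)}$. For the Mat\'ern model we will construct $G_n$ without estimators.

\section{Variance Comparison at Three Scales for Isotropic Mat\'ern} \label{sec:matern}
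From now on the covariance function is \eqref{eq:matern}, and $q=\nu+d/2$. The spectral density is (\citealt{Stein99})
\[
f_\alpha(w)=c_\nu(\alpha^2+\|w\|^2)^{-q},\qquad c_\nu=\frac{\Gamma(q)}{\Gamma(\nu)\pi^{d/2}} .
\]
In particular,
\begin{align} \label{eq:ratio}
1\le f_{\alpha'}(w)/f_\alpha(w)\le(\alpha/\alpha')^{2q}\qquad\text{for }\alpha'\le\alpha,
\end{align}
so Assumption \ref{as:spectral} holds with $\kappa=1$.

\subsection{Construction of Subspaces}
We use the stratified design of \citet{LSZ22}. The position of a point within its cell is arbitrary, so two points may be arbitrarily close.

\begin{assumption} \label{as:design}
The sample size is $n=m^d$, and each cell $\prod_{l=1}^d[(i_l-1)/m,\,i_l/m)$, $1\le i_1,\ldots,i_d\le m$, contains exactly one point of $S_n$.
\end{assumption}

For $t>0$, $v\in\RR^n$ and $r\in\{q,q+1\}$, define
\[
Q_r(t,v)=\int_{\RR^d}|\widehat v(w)|^2(t+\|w\|^2)^{-r}\ud w .
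\]
Then $v^\T K_\alpha v=c_\nu Q_q(\alpha^2,v)$ and $\partial_tQ_q(t,v)=-qQ_{q+1}(t,v)$. If $\widehat v$ were concentrated at frequencies of size $k$, we would expect $Q_r$ to scale as $k^{-2r}$. The next lemma provides many vectors with this scaling.

\begin{lemma} \label{lem:subspace}
Let Assumption \ref{as:design} hold, and let $k$ be an integer with $q+1\le k\le m/36$. There is a subspace $W_k\subseteq\RR^n$ of dimension at least $k^d$ such that
\[
c\,nk^{-2r}\le Q_r(t,v)\le C\,nk^{-2r}
\]
for all unit vectors $v\in W_k$, all $0<t\le k^2$ and both $r\in\{q,q+1\}$. The constants depend only on $\nu$ and $d$.
\end{lemma}

On $W_k$ the process $X$ has variance of order $nk^{-2q}$, which is comparable to the nugget at $k_*=n^{1/(2q)}$. We use $k\approx k_*$ to control $\theta$, a small fixed fraction of $k_*$ to control $\alpha$, and $k\approx m/36$ to control $\tau$. The outcome is stated in terms of the Hellinger affinity $H(\eta)=\int\sqrt{g_\eta g_0}$ and the sets
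\[
\Bcal_n(M)=\Big\{\eta:\ |\theta/\theta_0-1|<Mn^{-\frac{1}{2(2\nu/d+1)}}\sqrt{\log n},\quad |\tau/\tau_0-1|<Mn^{-\frac12}\sqrt{\log n}\Big\}.
\]

\begin{theorem}[Separation] \label{thm:separation}
Let Assumption \ref{as:design} hold, and fix $D>0$ and $0<\rho_*<1/(2\nu+d)$. There is a constant $M_D$ such that for large $n$, every $\eta$ with $\alpha\le n^{\rho_*}$ and $H(\eta)\ge n^{-D}$ belongs to $\Bcal_n(M_D)$.
\end{theorem}

\subsection{Explicit Posterior Contraction Rates}
The last assumption concerns the tails of the prior.

\begin{assumption} \label{as:tail}
For some $\rho>0$ and some $0<\rho_*<1/(2\nu+d)$, the sets
\[
\Ecal_n=\big\{\eta:\ \|\beta\|^2/\theta\le n^{\rho},\quad n^{-\rho}\le\tau/\theta\le n^{\rho},\quad n^{-\rho}\le\alpha\le n^{\rho_*}\big\}
\]
satisfy $\Pi(\Ecal_n^c)\le n^{-(p+5)}$ for large $n$.
\end{assumption}

\begin{theorem}[Posterior Contraction for Isotropic Mat\'ern] \label{thm:main}
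Consider Model \eqref{eq:model} with covariance \eqref{eq:matern}, for any $d\ge1$ and $\nu>0$. Under Assumptions \ref{as:model}, \ref{as:prior}, \ref{as:design} and \ref{as:tail}, there are constants $M$ and $C$, the same for all stratified designs, such that
\[
\EE_0\,\Pi\big(\Bcal_n(M)^c\mid Y_n\big)\le Cn^{-2}.
\]
Along every sequence of such designs, $\Pi(\Bcal_n(M)\mid Y_n)\to1$ almost surely under $\PP_0$.
\end{theorem}

This implies Theorem 4 of \citet{LSZ22} in full. Their hypotheses include our Assumptions \ref{as:model}, \ref{as:prior} and \ref{as:design}. They also require prior mass at most $n^{-(3p+6)}$ outside
\[
\big\{\|\beta\|^2/\theta\le n^{\rho_1},\quad n^{-\rho_{21}}\le\tau/\theta\le n^{\rho_{22}},\quad n^{-\rho_{31}}\le\alpha\le n^{\rho_{32}}\big\},
\]
where the positive exponents obey several constraints, one of which is $\rho_{32}<1/(4\nu+d)$. Hence Assumption \ref{as:tail} holds with $\rho=\max(\rho_1,\rho_{21},\rho_{22},\rho_{31})$ and $\rho_*=\rho_{32}$. Finally, for large $n$ the set $\Bcal_n(M)$ is contained in \eqref{eq:LSZ}, in which $\varrho=\max(\rho_1/2,\rho_{22})$.

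Their other constraints on the exponents are not needed, and neither is their assumption that $\ff$ has bounded derivatives up to order $\lceil\nu+d/2\rceil$. Since $\rho$ may be arbitrarily large, Assumption \ref{as:tail} is easy to check.

\begin{proposition} \label{prop:prior}
Suppose that under $\Pi$ each of $\|\beta\|,\theta,\theta^{-1},\tau,\tau^{-1},\alpha^{-1}$ has a finite moment of some positive order, and $\alpha$ has a finite moment of some order $u>(p+5)(2\nu+d)$. Then Assumption \ref{as:tail} holds.
\end{proposition}

Thus Theorem \ref{thm:main} covers independent priors that are normal for $\beta$, inverse gamma for $\theta$ and $\tau$, and inverse Gaussian for $\alpha$, with any hyperparameters. This includes the inverse gamma shape $0.1$ in the simulations of \citet{LSZ22}, which lies outside their sufficient conditions.

\section{Discussion} \label{sec:discussion}
The design enters the proof only through a count of the points in small cubes. The regression term needs almost no attention, because a difference in means can only lower the affinity of two Gaussian laws. This is why bounded regression functions suffice.

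There are three limitations. First, the factor $\sqrt{\log n}$ comes from the polynomial evidence bound and a union bound. The argument does not remove it, and it does not give the limiting shape of the posterior, for which see \citet{Cas26}. Second, we retain a condition on the upper prior tail of $\alpha$, so that $\alpha$ stays below the three frequencies being compared. We do not know whether it is necessary. Third, as in \citet{LSZ22}, the smoothness $\nu$ is known.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\begin{center}
{\bf\Large Supplementary Material}
\end{center}

Sections \ref{sec:pf.general} and \ref{sec:pf.evidence} prove the results of Section \ref{sec:general}. Section \ref{sec:pf.main} deduces Theorem \ref{thm:main} from these and Theorem \ref{thm:separation}, and Section \ref{sec:pf.prior} proves Proposition \ref{prop:prior}. Section \ref{sec:pf.separation} proves Theorem \ref{thm:separation} and is independent of the other four.

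\section{Proof of Theorem \ref{thm:general}} \label{sec:pf.general}
\begin{proof}
Regard $G_n$ as a subset of $\RR^n$. By Theorem \ref{thm:evidence}, Fubini's theorem and \eqref{eq:tests},
\begin{align*}
\EE_0\Pi(\Bcal_n^c\mid Y_n)
&\le\PP_0(G_n^c)+\int_{G_n}\frac{g_0(y)}{\bar g(y)}\int_{\Bcal_n^c}g_\eta(y)\ud\Pi(\eta)\ud y\\
&\le\PP_0(G_n^c)+Cn^{p+2+1/\kappa}\int_{\Bcal_n^c}\PP_\eta(G_n)\ud\Pi(\eta)\le Cn^{-2}.
\end{align*}
Hence $\sum_n\Pi(\Bcal_n^c\mid Y_n)$ has finite expectation, and its terms tend to zero almost surely.
\end{proof}

\section{Proof of Theorem \ref{thm:evidence} and Lemma \ref{lem:dom}} \label{sec:pf.evidence}
\begin{proof}[Proof of Theorem \ref{thm:evidence}]
Consider the parameters satisfying
\[
\frac{\theta}{\theta_0},\ \frac{\tau}{\tau_0}\in\Big[1+\frac3n,\,1+\frac4n\Big],\qquad L\Big|\frac{\alpha}{\alpha_0}-1\Big|^\kappa\le\frac1n,\qquad \|\beta-\beta_0\|\le\frac1n .
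\]
For large $n$ this set has prior mass at least $cn^{-(p+2+1/\kappa)}$, by Assumption \ref{as:prior}. On it, Assumption \ref{as:spectral} and \eqref{eq:quadratic} give $(1-1/n)K_{\alpha_0}\preceq K_\alpha\preceq(1+1/n)K_{\alpha_0}$. Since $(1+3/n)(1-1/n)\ge1+1/n$ for $n\ge3$,
\[
(1+1/n)\Sigma_0\preceq\Sigma_\eta\preceq\ee^{5/n}\Sigma_0 .
\]
Also $\Sigma_0\succeq\tau_0I_n$ and $\|F_n(\beta-\beta_0)\|^2\le npC_{\ff}^2\|\beta-\beta_0\|^2\le C/n$. Lemma \ref{lem:dom} therefore gives $g_\eta\ge cg_0$ on all of $\RR^n$ for each $\eta$ in the set. Integrating over the set finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dom}]
Write $|x|^2=x^\T\Sigma^{-1}x$. The inequality $|x+x'|^2\le(1+1/n)|x|^2+(1+n)|x'|^2$ gives
\[
(y-\mu')^\T(\Sigma')^{-1}(y-\mu')\le\frac{n}{n+1}|y-\mu'|^2\le|y-\mu|^2+n|\mu-\mu'|^2\le|y-\mu|^2+b .
\]
Moreover $\det\Sigma'\le\ee^b\det\Sigma$. Each of these two bounds contributes a factor of at most $\ee^{b/2}$ to $\phi_{\mu,\Sigma}(y)/\phi_{\mu',\Sigma'}(y)$.
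\end{proof}

\section{Proof of Theorem \ref{thm:main}} \label{sec:pf.main}
\begin{proof}
We verify \eqref{eq:tests} with $\kappa=1$, for an event $G_n=G_n'\cap G_n''$. Throughout, $n$ is large.

\medskip\noindent\underline{\sc Step 1. One observation excludes extreme values of $\theta$.}
Let $G_n'=\{n^{-2}\le|Y(\bfs_1)|\le n\}$. A normal variable $Z$ satisfies $\PP(|Z|\le x)\le x/\sqrt{\operatorname{Var}Z}$ and $\PP(|Z|\ge x)\le\EE Z^2/x^2$. Hence $\PP_0(G_n')\ge1-Cn^{-2}$. For $\eta\in\Ecal_n$, the variance of $Y(\bfs_1)$ is at least $\tau\ge\theta n^{-\rho}$, and
\[
\EE_\eta Y(\bfs_1)^2=\{\ff(\bfs_1)^\T\beta\}^2+\theta\alpha^{-2\nu}+\tau\le C\theta n^{(2\nu+1)\rho}.
\]
The same two inequalities give
\[
\PP_\eta(G_n')\le C\min\big\{n^{1+\rho/2}\theta^{-1/2},\ n^{4+(2\nu+1)\rho}\theta\big\}.
\]
This is at most $Cn^{-(p+5)}$ if $\theta\notin[n^{-R_0},n^{R_0}]$, where $R_0=2p+12+(2\nu+1)\rho$. Let $\Ecal_n'$ be the remaining part of $\Ecal_n$. With $R=R_0+\rho$, every $\eta\in\Ecal_n'$ has $\theta,\alpha,\tau\in[n^{-R},n^R]$ and $\|\beta\|\le n^R$.

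\medskip\noindent\underline{\sc Step 2. Rounding.}
Given $\eta\in\Ecal_n'$, define $\eta'$ by requiring $\log\theta',\log\alpha',\log\tau'\in n^{-1}\ZZ$, $\beta'\in n^{-R-1}\ZZ^p$, and
\[
\log\frac{\theta'}{\theta},\ \log\frac{\tau'}{\tau}\in\Big[\frac1n,\frac2n\Big),\qquad
\log\frac{\alpha}{\alpha'}\in\Big[0,\frac1n\Big),\qquad
\beta-\beta'\in[0,n^{-R-1})^p .
\]
The number of possible $\eta'$ is at most $C(n\log n)^3n^{(2R+1)p}\le n^J$, where $J=(2R+1)p+4$. By \eqref{eq:quadratic} and \eqref{eq:ratio},
\[
\ee^{1/n}\Sigma_\eta\preceq\Sigma_{\eta'}\preceq\ee^{(2+2q)/n}\Sigma_\eta .
\]
Also $\Sigma_\eta\succeq n^{-R}I_n$ and $\|F_n(\beta-\beta')\|^2\le Cn^{-2R-1}$. Lemma \ref{lem:dom} gives $g_\eta\le Cg_{\eta'}$ on $\RR^n$.

\medskip\noindent\underline{\sc Step 3. Likelihood ratio tests.}
Take $D=J+p+5$ in Theorem \ref{thm:separation}, and put $M=M_D+1$. Let
\[
\Tcal_n=\{\eta':\ \eta\in\Ecal_n'\setminus\Bcal_n(M)\}.
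\]
Rounding changes $\theta$ and $\tau$ by factors $1+O(1/n)$, so $\eta'\in\Bcal_n(M_D)$ would imply $\eta\in\Bcal_n(M)$. Thus each $\eta'\in\Tcal_n$ lies outside $\Bcal_n(M_D)$. It also has $\alpha'\le\alpha\le n^{\rho_*}$, so Theorem \ref{thm:separation} yields
\[
\PP_0(g_{\eta'}>g_0)+\PP_{\eta'}(g_{\eta'}\le g_0)=\int\min(g_{\eta'},g_0)\le H(\eta')<n^{-D}.
\]
Let $G_n''=\{g_{\eta'}(Y_n)\le g_0(Y_n)\text{ for all }\eta'\in\Tcal_n\}$. A union bound gives $\PP_0(G_n'')\ge1-n^{J-D}\ge1-n^{-2}$. For $\eta\in\Ecal_n'\setminus\Bcal_n(M)$, Step 2 gives
\[
\PP_\eta(G_n'')\le C\,\PP_{\eta'}(G_n'')\le Cn^{-D}\le Cn^{-(p+5)} .
\]
Together with Step 1 and Assumption \ref{as:tail}, this proves \eqref{eq:tests} for $\Bcal_n=\Bcal_n(M)$. None of the constants depends on the design, so Theorem \ref{thm:general} gives both conclusions.
\end{proof}

\section{Proof of Proposition \ref{prop:prior}} \label{sec:pf.prior}
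\begin{proof}
Choose $\rho_*$ strictly between $(p+5)/u$ and $1/(2\nu+d)$. If $\eta\notin\Ecal_n$, then either $\alpha>n^{\rho_*}$ or one of the six listed variables exceeds $n^{\rho/3}$. By Markov's inequality, each of these seven events has prior probability $o(n^{-(p+5)})$ once $\rho$ is large enough.
\end{proof}

\section{Proof of Theorem \ref{thm:separation}} \label{sec:pf.separation}
Besides Lemma \ref{lem:subspace} we need the following fact. Both are proved after the theorem.

\begin{lemma} \label{lem:affinity}
Suppose that $H(\eta)\ge\ee^{-x}$ with $x>0$, and let $W\subseteq\RR^n$ be a subspace of dimension $N\ge16x$. Then some unit vector $v\in W$ satisfies
\[
|v^\T(\Sigma_\eta-\Sigma_0)v|\le8\sqrt{x/N}\;v^\T\Sigma_0v .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:separation}]
Let $\alpha\le n^{\rho_*}$ and $H(\eta)\ge n^{-D}$. Constants in this proof may depend on $D$. Put
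\[
k_*=n^{1/(2q)},\quad \delta=\sqrt{\frac{\log n}{k_*^d}},\quad \Delta_\theta=\theta-\theta_0,\quad \Delta_\tau=\tau-\tau_0,\quad \Delta_\alpha=\frac{\alpha^2-\alpha_0^2}{k_*^2}.
\]
We have $\Sigma_\eta-\Sigma_0=\Delta_\tau I_n+\Delta_\theta K_\alpha+\theta_0(K_\alpha-K_{\alpha_0})$. By the mean value theorem, for each unit vector $v$ there is a $t$ between $\alpha^2$ and $\alpha_0^2$ such that
\begin{align} \label{eq:linear}
v^\T(\Sigma_\eta-\Sigma_0)v=\Delta_\tau+c_\nu Q_q(\alpha^2,v)\,\Delta_\theta-c_\nu\theta_0q\,k_*^2Q_{q+1}(t,v)\,\Delta_\alpha .
\end{align}
This identity is exact, so we need not know in advance that the differences are small.

Call an integer $k$ admissible if $\max\{q+1,\alpha,\alpha_0,(16D\log n)^{1/d}\}\le k\le m/36$. For such $k$, write $\ell=k/k_*$, so that $nk^{-2q}=\ell^{-2q}$. Let $v\in W_k$ be the vector given by Lemma \ref{lem:affinity} with $x=D\log n$. By Lemma \ref{lem:subspace}, $v^\T\Sigma_0v\le C(1+\ell^{-2q})$, and the right side of \eqref{eq:linear} equals $\Delta_\tau+a_k\ell^{-2q}\Delta_\theta-b_k\ell^{-2q-2}\Delta_\alpha$ for some $a_k,b_k\in[c,C]$. Multiplying by $\ell^{2q}$, we obtain
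\begin{align} \label{eq:scale}
\big|\ell^{2q}\Delta_\tau+a_k\Delta_\theta-b_k\ell^{-2}\Delta_\alpha\big|\le C(1+\ell^{2q})\,\ell^{-d/2}\delta .
\end{align}

Fix $\epsilon\in(0,1)$, and take $k$ equal to $\lfloor\epsilon k_*\rfloor$, $\lfloor k_*\rfloor$ and $\lfloor m/36\rfloor$ in turn. All three are admissible for large $n$, because $\rho_*<1/(2q)<1/d$. In the first case $\ell\in[\epsilon/2,\epsilon]$, and in the second $\ell\in[1/2,1]$. In the third, $\ell$ equals $\Lambda=\lfloor m/36\rfloor/k_*\to\infty$, and $\Lambda^{-2q}\le\Lambda^{-d/2}$. Isolating a different term of \eqref{eq:scale} each time gives
\begin{align}
|\Delta_\alpha|&\le C_1\epsilon^2\big(|\Delta_\theta|+|\Delta_\tau|\big)+C_1\epsilon^{-d/2}\delta, \label{eq:low}\\
|\Delta_\theta|&\le C_1\big(|\Delta_\alpha|+|\Delta_\tau|+\delta\big), \label{eq:mid}\\
|\Delta_\tau|&\le C_1\Lambda^{-d/2}\big(|\Delta_\theta|+|\Delta_\alpha|+\delta\big), \label{eq:high}
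\end{align}
where $C_1\ge1$ does not depend on $\epsilon$.

Choose $\epsilon=1/(2C_1)$. When \eqref{eq:low} is substituted into \eqref{eq:mid}, the coefficient of $|\Delta_\theta|$ on the right is $1/4$. Hence $|\Delta_\theta|+|\Delta_\alpha|\le C(|\Delta_\tau|+\delta)$. Now \eqref{eq:high} gives $|\Delta_\tau|\le C\Lambda^{-d/2}(|\Delta_\tau|+\delta)$. Since $\Lambda\to\infty$, we conclude that for large $n$,
\[
|\Delta_\tau|\le C\Lambda^{-d/2}\delta\le Cn^{-\frac12}\sqrt{\log n},\qquad
|\Delta_\theta|\le C\delta=Cn^{-\frac{1}{2(2\nu/d+1)}}\sqrt{\log n}. \qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:subspace}}
\begin{proof}
We prove the upper bound on a subspace $U$ of codimension at most $2k^d$, and the lower bound on a subspace $V$ of dimension at least $3k^d$. Then $W_k=U\cap V$ has the required properties.

\medskip\noindent\underline{\sc Upper bound.}
Evaluating the real polynomials of degree less than $k$ on $S_n$ gives a subspace of $\RR^n$ of dimension at most $k^d$. Let $P$ be the orthogonal projection onto its orthogonal complement, and let $e_w=(\ee^{\imath w^\T\bfs_j})_{j=1}^n$. For real $x$, the Taylor polynomial of $\ee^{\imath x}$ of degree $k-1$ has error at most $|x|^k/k!\le(\ee|x|/k)^k$. Since $|w^\T\bfs_j|\le\sqrt d\,\|w\|$, $\|e_w\|^2=n$ and $k\ge q+1$,
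\[
\|Pe_w\|^2\le n\min\big\{1,\ee\sqrt d\,\|w\|/k\big\}^{2k}\le Cn\min\{1,\|w\|/k\}^{2q+2}.
\]
Consider the nonnegative quadratic form on $\RR^n$ given by
\[
\Phi(v)=\int_{\RR^d}|v^\T Pe_w|^2\big\{(k/\|w\|)^{2q}+(k/\|w\|)^{2q+2}\big\}\ud w .
\]
Its trace is the same integral with $\|Pe_w\|^2$ in place of $|v^\T Pe_w|^2$. Substituting $w=kz$ bounds the trace by
\[
Cnk^d\int_{\RR^d}\min\{1,\|z\|^{-2q}\}\ud z=C_2nk^d,
\]
where $C_2<\infty$ because $2q>d$. Hence at most $k^d$ eigenvalues of $\Phi$ exceed $C_2n$. Let $U$ consist of the vectors in the range of $P$ that are orthogonal to the corresponding eigenvectors. Its codimension is at most $2k^d$. A unit vector $v\in U$ has $v^\T Pe_w=\widehat v(w)$, and therefore $k^{2r}Q_r(t,v)\le\Phi(v)\le C_2n$.

\medskip\noindent\underline{\sc Lower bound.}
Let $h=1/(9k)$, and consider the cubes
\[
h(3\bfj+[0,1]^d)\subset[0,1]^d,\qquad \bfj\in\{0,\ldots,3k-1\}^d .
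\]
In the maximum norm they have diameter $h$ and are at least $2h$ apart. Since $mh\ge4$, each contains at least $(mh-2)^d\ge n(h/2)^d$ whole cells, and hence at least that many design points. Let $V$ consist of the vectors that are constant on the design points of each cube and zero at all other design points. Its dimension is $(3k)^d\ge3k^d$.

Fix a smooth even function $\psi$ that equals one on $[-1,1]^d$ and vanishes outside $(-2,2)^d$. Write $\psi(x)=\int\ee^{\imath w^\T x}\chi(w)\ud w$. The function $\chi$ decreases rapidly, so $|\chi(w)|\le C(1+\|w\|^2)^{-r}$. For a unit vector $v\in V$,
\begin{align*}
n(h/2)^d\le\sum_{\text{cubes }B}\Big(\sum_{i:\,\bfs_i\in B}v_i\Big)^2
&=\sum_{i,j}v_iv_j\,\psi\Big(\frac{\bfs_i-\bfs_j}{h}\Big)\\
&=h^d\int_{\RR^d}|\widehat v(w)|^2\chi(hw)\ud w\le Ch^{d-2r}Q_r(h^{-2},v).
\end{align*}
As $t\le k^2\le h^{-2}$, it follows that $Q_r(t,v)\ge Q_r(h^{-2},v)\ge cnk^{-2r}$.
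\end{proof}

\subsection{Proof of Lemma \ref{lem:affinity}}
\begin{proof}
Choose a basis $v_1,\ldots,v_N$ of $W$ that is orthonormal for $\Sigma_0$ and orthogonal for $\Sigma_\eta$. Put $\lambda_j=v_j^\T\Sigma_\eta v_j$ and $u_j=(\lambda_j-1)/(\lambda_j+1)$. The variables $v_j^\T Y_n$ are independent under both $\PP_0$ and $\PP_\eta$, with variances $1$ and $\lambda_j$ respectively. If the two means of $v_j^\T Y_n$ differ by $\mu_j$, then its two laws have affinity
\[
\Big(\frac{2\sqrt{\lambda_j}}{1+\lambda_j}\Big)^{1/2}\exp\Big\{-\frac{\mu_j^2}{4(1+\lambda_j)}\Big\}\le(1-u_j^2)^{1/4}\le\ee^{-u_j^2/4}.
\]
By the Cauchy--Schwarz inequality, passing to marginal distributions cannot decrease the affinity. Thus $\ee^{-x}\le H(\eta)\le\exp(-\sum_ju_j^2/4)$, and some $j$ has $|u_j|\le2\sqrt{x/N}\le1/2$. For this $j$,
\[
|\lambda_j-1|=\frac{2|u_j|}{1-u_j}\le8\sqrt{x/N},
\]
so $v=v_j/\|v_j\|$ has the stated property.
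\end{proof}

\end{document}
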